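# The Price of Adaptive Weights under Compressed Aggregation: A Lower Bound That Is Tight up to Logarithms for Affine Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning minimizes the worst mixture of $M$ client losses, with each weight capped at $a/M$. The recent method ADI solves this problem with a server that sees every loss exactly but only the sum of the compressed gradients. Its complexity contains a term $\omega^{3/2}\tilde L/\varepsilon$ caused by the moving weights. We ask how much of this cost is necessary for *aggregation methods*, which have the same access and whose messages are linear combinations chosen by the server.

For $a\ge2$, $K\le M/400$ rounds, large dimension and a compressor that drops messages at random, every randomized aggregation method has error
$$\Omega\Big(\tilde LR\Big[K^{-3/2}+\frac{\omega}{(K+\omega)\sqrt{K+M/a}}\Big]\Big)$$
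on some affine losses. Here $\tilde L$ is the Lipschitz constant and $R$ is the distance to a solution. For $K\gtrsim\omega\log^2K$, we attain this error plus $\omega LR^2/K$, up to logarithms, for convex $L$-smooth losses and all independent unbiased compressors. The rate is therefore tight for affine losses in this range. Without a cap, the weights cost $(\omega\tilde LR/\varepsilon)^{2/3}$ rounds.

## 1 Introduction

Federated training faces two obstacles: the clients hold different data, and the uplink is slow. The agnostic formulation (Mohri et al., 2019) addresses the first by solving
$$\min_{\theta\in\mathbb R^d}\Big[\Phi(\theta)=\max_{\pi\in\Lambda}\sum_{i=1}^M\pi_if_i(\theta)\Big],\qquad \Lambda=\{\pi\in\Delta^{M-1}:\pi_i\le a/M\}. \tag{1}$$
Compression addresses the second.

**Definition 1.** *A random map $\mathcal Q$ is an unbiased compressor with parameter $\omega\ge1$ if $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)\|^2\le\omega\|x\|^2$ for all $x$. An example is the* dropout compressor *$\mathcal Q(x)=\omega\eta x$ with $\eta\sim\mathrm{Bern}(1/\omega)$.*

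The paper that introduced ADI (ADI, 2026) combines the two. For convex, $\tilde L$-Lipschitz, $L$-smooth losses it states the round complexity
$$\mathcal O\Big(\frac1\varepsilon\Big[\tilde L\omega^{3/2}+\tilde LM^{1/2}+L\big(\sqrt{a\omega^3/M}+\omega\big)\Big]\Big). \tag{2}$$
It traces the first term to the movement of the weights and observes that this term worsens with compression, even when cost is counted in bits.

ADI has a distinctive communication pattern. The losses arrive individually and exactly, while the compressed vectors are used only through their sum. This makes the vector channel compatible with all-reduce and secure aggregation (Bonawitz et al., 2017). It also means that the server learns about the clients through one clean channel and one degraded channel. We study the following question.

*With exact losses and summed compressed gradients, what do adaptive weights have to cost?*

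## 2 Our contribution

Write $\Gamma=\tilde LR/\varepsilon$ and
$$K_{\rm w}=\Gamma^{2/3}+\min\big\{\omega\Gamma\sqrt{a/M},\ (\omega\Gamma)^{2/3}\big\}. \tag{3}$$

- **Lower bound.** For $a\ge2$, dropout compression and large dimension, every randomized aggregation method needs $K+\omega=\Omega(\min\{M,K_{\rm w}\})$, already for affine losses (Theorem 1). No logarithmic factor is lost.
- **A restricted-query lemma.** The proof shows that a whole phase of adaptive products $A^\top z$, confined to a tenth of the dimensions, is worth only $\mathcal O(1)$ Krylov steps on a Gaussian linear system. Unrestricted products $Ax$ may be interleaved (Lemma 1).
- **Upper bound.** For convex smooth Lipschitz losses and all independent unbiased compressors, $\tilde{\mathcal O}(\omega+K_{\rm w}+\omega LR^2/\varepsilon)$ rounds suffice (Theorem 2). For $L=0$ this matches the lower bound when $\omega\lesssim K_{\rm w}\lesssim M$. We do not claim that the $L$ term is optimal.

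## 3 Related works

### 3.1 Weighting methods

Lan & Zhang (2023) solve (1) in $\mathcal O(\sqrt{LR^2/\varepsilon})$ rounds, with no dependence on $\tilde L$, when the server receives every gradient individually and uncompressed. Our lower bound is thus a statement about aggregation. Bai et al. (2026) study compressed agnostic learning for non-convex losses, under a stationarity criterion.

### 3.2 Methods for saddle point problems

For affine losses with $a=M$ and $\omega=1$, problem (1) is essentially an $\ell_2$–$\ell_1$ matrix game accessed through matrix-vector products. Its complexity is $\tilde\Theta(\Gamma^{2/3})$. The upper bound is due to Karmarkar et al. (2026). The lower bound is due to Kornowski & Shamir (2026) for deterministic methods and to Wu & Fang (2026) for randomized ones.

The exponent in the first term of (3) is therefore known. Our subject is the second term. These works leave a factor $\omega$ open, since emulating one exact product takes $\tilde{\mathcal O}(\omega)$ compressed rounds.

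We reveal a Gaussian matrix one query at a time, as in Simchowitz et al. (2018) and Braverman et al. (2020). Our algorithm uses the primal-dual iteration of Chambolle & Pock (2011) and Hamedani & Aybat (2021), the anchoring of Carmon et al. (2019) and Alacaoglu & Malitsky (2022), and sketching as a preconditioner (Rokhlin & Tygert, 2008).

### 3.3 Compression methods

Compressing differences goes back to DIANA (Mishchenko et al., 2024). Huang et al. (2022) model compression as random communication failure to prove lower bounds. He et al. (2023) prove nearly tight bounds for fixed weights and linear-span methods. Those bounds depend on $L$ and give nothing for affine losses. To our knowledge, no earlier lower bound shows how the $\tilde L$ term depends on compression.

## 4 Setup

Let $f=(f_1,\dots,f_M)$, let $J(\theta)$ be its $M\times d$ Jacobian, and put $N=M/a$. Then $\|\pi\|^2\le1/N$ on $\Lambda$.

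**Assumption 1.** *Each $f_i$ is convex, $\tilde L$-Lipschitz and $L$-smooth, with $L\ge0$.*

**Assumption 2.** *$\Phi$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. We write $\Phi^*=\Phi(\theta^*)$.*

**Assumption 3.** *The compressors satisfy Definition 1 and are independent across clients and rounds.*

**Definition 2.** *In round $k$ of an* aggregation method*, the server chooses a point $\theta^k$, vectors $v_i^k$ and scalars $\alpha^k_{is},\beta^k_{is}$. Client $i$ forms*
$$\Delta_i^k=v_i^k+\sum_{s\le k}\alpha_{is}^k\nabla f_i(\theta^s)+\sum_{s<k}\beta_{is}^k\,\mathcal Q_i^s(\Delta_i^s).$$
*The server observes $f(\theta^k)$ and $\sum_i\mathcal Q_i^k(\Delta_i^k)$. Its choices and its output $\hat\theta\in\mathbb R^d$ are arbitrary measurable functions of its earlier observations and a random seed.*

ADI, started from zero shifts, is such a method. The definition places no span or norm condition on the query points or on the output. Our rate function is
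$$\psi(K)=K^{-3/2}+\frac{\omega}{(K+\omega)\sqrt{K+N}}.$$

## 5 Algorithms and theoretical analysis

### 5.1 Lower bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $2\le a\le M$, $1\le K\le M/400$ and $d\ge110(K+N)$, and let the clients use independent dropout compressors. For every $K$-round aggregation method there are affine losses satisfying Assumptions 1 and 2 on which*
$$\Phi(\hat\theta)-\Phi^*\ge c\,\tilde LR\,\psi(K)$$
*with probability at least $1/2$. This holds even if the server knows all dropouts in advance.*

The hard instance spreads a Gaussian system $A\theta=b$ over the clients. The losses provide products with $A$. The aggregate provides a product with $A^\top$ that involves only the surviving clients. A small multiple of $\omega$ consecutive rounds reaches only a tenth of the rows, and Lemma 1 shows that such a stretch makes only constant progress.

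For affine losses, the **Gap** criterion of ADI (2026), taken over $\{\|\theta\|\le R\}\times\Lambda$, is at least $\Phi(\hat\theta)-\Phi^*$. So Theorem 1 applies to that criterion as well.

A restriction $K\lesssim M$ is necessary. The losses at $0$ and at $M$ Gaussian points almost surely determine the range of an affine $f$, which lets the server minimize $\Phi$ exactly.

### 5.2 Description of the algorithm

Algorithm 1 first spends loss reports, which compression does not affect, on a sketch $B$ of the Jacobian. It builds this sketch into the geometry of the weights. The part of the coupling that the sketch misses has size about $\tilde L/\sqrt K+LR$, rather than $\tilde L$. Restarts with halved step sizes then remove the bias that this geometry introduces.

Let $\Theta=\{\|\theta\|\le2R\}$, let $C_0\ge2$ be the absolute constant fixed in Appendix D.2, and set
$$m=\lfloor K/3\rfloor,\quad j=\lceil3\omega\log K\rceil,\quad S=\lceil3\log_2K\rceil,\quad \rho=C_0\tilde L\sqrt{\log(2M)/m}+3LR.$$
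The method has two modes.

| Mode | Used when | $\ell$ | $T$ | $\tau$ | $\Xi_0$ |
|---|---|---|---|---|---|
| I | $N\le K$ | $1$ | $\lfloor K/(2S(j+2))\rfloor$ | $0$ | $0$ |
| II | $N>K$ | $j$ | $j\lfloor K/(6Sj)\rfloor$ | $6\gamma\omega\tilde L^2$ | $6\omega j\tilde L^2/N$ |

Put $\Xi=\rho^2(7+4\log a)+\Xi_0$ and $\gamma_0=\min\{R/\sqrt\Xi,\ 1/(5L\ell)\}$. Let $D$ be the Bregman divergence of
$$\varphi(\pi)=\rho^2\sum_i\pi_i\log(M\pi_i)+\tfrac12\|B^\top\pi\|^2 .$$

The routine $\mathrm{Refresh}(v_1,\dots,v_M)$ sets $h_i=0$ and repeats $h_i\leftarrow h_i+\mathcal Q_i(v_i-h_i)/\omega$ for $j$ rounds. The server tracks only $h=\sum_ih_i$.

**Algorithm 1** (Sketched ADI)

1. Draw independent $s_1,\dots,s_m\sim\mathcal N(0,I_d)$ and put $\lambda=R/\max_l\|s_l\|^2$. Form $B$ with columns $(f(\lambda s_l)-f(0))/(\lambda\sqrt m)$. Set $\bar\theta=0$.
2. **For** $\gamma=\gamma_0,\gamma_0/2,\dots,\gamma_0/2^{S-1}$, run one stage:
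   - Set $\theta^{-1}=\theta^0=\bar\theta$ and $w=\pi^0=\arg\min_\Lambda\varphi$.
   - **For** $t=0,\dots,T-1$:
     - (Mode II, when $j\mid t$.) If $t>0$, set $w=\frac1j\sum_{s=t-j+1}^t\pi^s$. Run $\mathrm{Refresh}\big((w_i\nabla f_i(\theta^t))_i\big)$.
     - Collect $f(\theta^t)$ and set
     $$\pi^{t+1}=\arg\max_{\pi\in\Lambda}\ \langle\pi,2f(\theta^t)-f(\theta^{t-1})\rangle-4\gamma D(\pi,\pi^t)-\tfrac\tau2\|\pi-w\|^2 .$$
     - (Mode I.) Run $\mathrm{Refresh}\big((\pi_i^{t+1}\nabla f_i(\theta^t))_i\big)$.
     - Collect $g^t=h+\sum_i\mathcal Q_i(\pi_i^{t+1}\nabla f_i(\theta^t)-h_i)$ and set $\theta^{t+1}=\mathrm{Proj}_\Theta(\theta^t-\gamma g^t)$.
   - Set $\bar\theta=\frac1T\sum_{t=1}^T\theta^t$.
3. **Return** $\hat\theta=\bar\theta$.

An iteration takes $j+2$ rounds in Mode I and three rounds on average in Mode II. Algorithm 1 is therefore an aggregation method with at most $K$ rounds. It never transmits an uncompressed gradient.

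### 5.3 Convergence guarantees

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, $1\le a\le M$ and $K\ge C\omega\log^2(2K)$. Then Algorithm 1 returns $\hat\theta\in\Theta$ such that, with probability at least $0.9$,*
$$\Phi(\hat\theta)-\Phi^*\le C\log^3(2KM)\Big[\tilde LR\,\psi(K)+\frac{\omega LR^2}{K}\Big].$$

When the hypotheses of both theorems hold, the two bounds agree up to the logarithmic factor for all $L\le\tilde L/(R\sqrt{K+N})$.

**Corollary 1.** *Under Assumptions 1–3, accuracy $\varepsilon$ is reached with probability $0.9$ in*
$$\tilde{\mathcal O}\big(\omega+K_{\rm w}+\omega LR^2/\varepsilon\big)$$
*rounds. Conversely, let $a\ge2$ and $d\ge110M$, and let the clients use dropout compression. A $K$-round aggregation method that reaches accuracy $\varepsilon$ with probability $0.9$ on all admissible affine losses has $K+\omega=\Omega(\min\{M,K_{\rm w}\})$.*

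In the range where it is tight, formula (3) has three consequences.

- The cap helps only when $M/a\gtrsim(\omega\Gamma)^{2/3}$.
- The $1/\varepsilon$ dependence in (2) cannot be avoided when $(\omega\Gamma)^{2/3}\lesssim M/a\lesssim\omega^2\Gamma^{2/3}$. In that regime $K_{\rm w}\asymp\omega\Gamma\sqrt{a/M}$.
- If a message carries $\mathcal O(d/\omega)$ numbers, the upload due to the weights is $dK_{\rm w}/\omega$ per client. This never increases with $\omega$, and without a cap it falls as $\omega^{-1/3}$. The corresponding term of (2) grows as $\omega^{1/2}$.

### 5.4 Guarantees under partial participation

ADI models participation with probability $p$ by multiplying each compressed vector by an independent $\mathrm{Bern}(p)/p$ variable, while all losses are still reported. The result is a compressor with parameter $\omega/p$, and it is a dropout compressor if the original one was.

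**Corollary 2.** *In this model, Theorems 1 and 2 hold with $\omega$ replaced by $\omega/p$. In particular, the lower bound with $1/p$ in place of $\omega$ holds for partial participation without any compression.*

## 6 Discussion

Adaptive weights have an unavoidable cost in ADI's communication pattern, but the cost is polynomially smaller than (2) suggests. Several limits of the results should be kept in mind.

- Theorem 1 concerns the worst compressor allowed by Definition 1. A specific compressor such as Rand$K$ may permit faster rates.
- Theorem 1 does not cover servers that see individual messages, or clients that encode their data arbitrarily.
- Theorem 2 assumes exact local oracles. It does not charge for the downlink or for the server's convex subproblems, and we have not tested the method numerically.

## A Additional comparison with prior works

The table gives round complexities for affine losses, with logarithms omitted. The last row assumes $a\ge2$, large dimension and $\omega\lesssim K_{\rm w}\lesssim M$.

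| Source | Upper bound | Lower bound |
|---|---|---|
| ADI (2026) | $(\omega^{3/2}+\sqrt M)\,\Gamma$ | none |
| Matrix games ($a=M$), exact products emulated | $\omega\,\Gamma^{2/3}$ | $\Gamma^{2/3}$ |
| This work | $K_{\rm w}$ | $K_{\rm w}$ |

## B General inequalities and notation

We write $P_V$ for the orthogonal projector onto $V$ and put $P_V^\perp=I-P_V$. Let $G$ be an $m\times(m+\delta)$ standard Gaussian matrix with $m,\delta\ge2$.

**(G1)** For fixed $y$, the quantity $\|G^\dagger y\|^2$ is distributed as $\|y\|^2/\chi^2_{\delta+1}$. Also $\mathbb E[1/\chi_\nu^2]=1/(\nu-2)$ for $\nu>2$.

**(G2)** $\mathbb E\|G^\dagger\|\le e\sqrt{m+\delta}/\delta$ (Halko et al., 2011, Proposition 10.2). Also $\mathbb P(\|G\|>\sqrt m+\sqrt{m+\delta}+t)\le e^{-t^2/2}$.

**(Ka)** There is an absolute $c_0>0$ such that, for every $n$, some orthogonal matrix $O$ satisfies $\|r\|_1+\|Or\|_1\ge c_0\sqrt n\|r\|$ for all $r\in\mathbb R^n$ (Kashin, 1977).

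**(Dev)** Let $Z$ be an $m\times d$ standard Gaussian matrix, let $X\subset\mathbb R^d$ be bounded, and let $g\sim\mathcal N(0,I_d)$. Then, for an absolute constant $C$,
$$\mathbb E\sup_{x\in X}\big|\|Zx\|-\sqrt m\|x\|\big|\le C\,\mathbb E\sup_{x\in X}|\langle g,x\rangle|$$
(Vershynin, 2018, Theorem 9.1.1).

## C Auxiliary lemmas

**Lemma 1.** *Let $\delta\ge5$, $\delta P\le n/20$ and $\bar t+5\le n/10$. Let $A$ be an $n\times(n+\delta)$ standard Gaussian matrix and let $b$ be a fixed unit vector.*

*A deterministic algorithm makes $\bar t-1$ adaptive queries, each either forward ($x\mapsto Ax$) or adjoint ($z\mapsto A^\top z$). The queries are divided into at most $P$ consecutive phases of fixed lengths. All adjoint queries of a phase lie in a subspace $E$ of dimension at most $n/10$, determined at the start of that phase.*

*Then, with probability at least $0.8$, the output $\hat x$ satisfies*
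$$\|A\hat x-b\|\ge\frac1{140}\sqrt{\frac\delta n}.$$

*Proof.* Append a forward query at $\hat x$ to the last phase.

**Step 1: revealing the matrix.** After $t$ queries we maintain subspaces $U\subset\mathbb R^n$ and $V\subset\mathbb R^{n+\delta}$, initially zero, with the following properties:

- $\dim V=t$ and $A^\top U\subset V$;
- $AP_V$ has been revealed;
- given the history, the block of $A$ from $V^\perp$ to $U^\perp$ is standard Gaussian.

Each query is answered by one of two steps.

*Forward step.* Let $v$ be the normalized component of the query in $V^\perp$. Reveal $Av=\xi$, which is standard Gaussian in $U^\perp$. Put $u=0$ and $\sigma=0$.

*Adjoint step.* Let $u$ be the normalized component of the query in $U^\perp$. Reveal $P_V^\perp A^\top u=\sigma v$, where $\|v\|=1$ and $\sigma^2\sim\chi^2_{n+\delta-t}$. Then reveal $Av=\sigma u+\xi$. Here $\xi$ is standard Gaussian in $(U+\mathbb Ru)^\perp$ and independent of $\sigma$.

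If the relevant component is zero, the answer is already known, and we take a forward step in any direction of $V^\perp$. In every case put
$$U'=U+\mathbb Ru,\qquad V'=V+\mathbb Rv,\qquad \phi=Av=\sigma u+\xi\in U^\perp .$$
The three properties persist by rotational invariance.

**Step 2: a certificate.** Consider the affine set of residuals
$$\mathcal R=(b+AV)\cap U^\perp .$$
Initially $\mathcal R=\{b\}$. Every $r'\in\mathcal R'$ has the form $r+\kappa\phi$ with $r\in b+AV$. Since $r'$ and $\phi$ lie in $U^\perp$, in fact $r\in\mathcal R$.

A forward step replaces $\mathcal R$ by $\mathcal R+\mathbb R\phi$. An adjoint step replaces it by its image under $r\mapsto r-\langle u,r\rangle\phi/\sigma$. Hence $\mathcal R$ is nonempty and $\dim\mathcal R\le t-\dim U$.

We maintain a vector $y\in U^\perp$ with $\langle y,r\rangle=1$ for all $r\in\mathcal R$, starting from $y=b$. The span of $U$, $u$, $\mathcal R$ and $y$ has dimension at most $t+3$. Before the step is revealed, choose a subspace $Z$ of dimension $\nu=n-t-3$ orthogonal to this span. Set
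$$\zeta=P_Z\xi,\qquad\beta=\langle y,u\rangle,\qquad y'=y-\beta u-\frac{\langle y,\phi\rangle}{\|\zeta\|^2}\,\zeta .$$
Then $y'\perp U'$. For $r'=r+\kappa\phi\in\mathcal R'$ we have $\langle u,r'\rangle=0$, $\langle\zeta,r\rangle=0$ and $\langle\zeta,\phi\rangle=\|\zeta\|^2$. Therefore
$$\langle y',r'\rangle=1+\kappa\langle y,\phi\rangle-\kappa\langle y,\phi\rangle=1,$$
so $y'$ is again a certificate.

**Step 3: the certificate stays short.** Let $\mathbb E_t$ denote expectation given the history before the step. The vector $\zeta$ is standard Gaussian in $Z$. It is independent of $\langle y,\phi\rangle=\sigma\beta+\langle y,\xi\rangle$, because $Z\perp y,u$. Moreover,
$$\mathbb E_t\langle y,\phi\rangle^2\le(n+\delta-t)\beta^2+\|y\|^2,\qquad\nu-2\ge0.9n .$$
Since $\|y'\|^2=\|y\|^2-\beta^2+\langle y,\phi\rangle^2/\|\zeta\|^2$, fact (G1) gives
$$\mathbb E_t\|y'\|^2\le\|y\|^2+\frac{(\delta+5)\beta^2+\|y\|^2}{0.9n}. \tag{4}$$

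It remains to bound the sum of the $\beta^2$. Fix a phase and let $W=U+E$, evaluated at its start. Then $\dim W\le n/5$, and every $u$ of the phase lies in $W$. Hence $\|P_W(y-\beta u)\|^2=\|P_Wy\|^2-\beta^2$.

The cross term with $\zeta$ has mean zero by symmetry. Also
$$\mathbb E_t\frac{\|P_W\zeta\|^2}{\|\zeta\|^4}\le\frac{\dim W}{\nu(\nu-2)}\le\frac1{4n}.$$
Using $n+\delta\le1.05n$, we obtain
$$\mathbb E_t\|P_Wy'\|^2\le\|P_Wy\|^2-\frac{\beta^2}2+\frac{\|y\|^2}n. \tag{5}$$

Let $H=\max_{t\le\bar t}\mathbb E\|y_t\|^2$, which is finite by (4). Summing (5) over a phase of length $l$ gives $\sum\mathbb E\beta_t^2\le2H(1+l/n)$. Summing over all phases gives $\sum_t\mathbb E\beta_t^2\le3PH$. Inserting this into (4),
$$H\le1+\frac{6\delta P+\bar t}{0.9n}\,H\le1+\frac49H,\qquad\text{so}\qquad H\le2 .$$

**Step 4: all solutions are far from $V$.** After the last step, choose a subspace $Y$ of dimension $n-\bar t$ that contains $y$ and is orthogonal to $U$ and to the directions of $\mathcal R$. This is possible because $y$ is orthogonal to both, and together they span at most $\bar t$ dimensions. All $r\in\mathcal R$ have the same projection $r_0=P_Yr$, and $\|r_0\|\ge1/\|y\|$.

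If $Ax=b$, then $b-AP_Vx=AP_V^\perp x$ lies in $U^\perp$, and hence in $\mathcal R$. So $GP_V^\perp x=r_0$, where $G$ is the block of $A$ from $V^\perp$ to $Y$. Given the history, $G$ is standard Gaussian of size $(n-\bar t)\times(n-\bar t+\delta)$.

The distance $\varrho$ from $V$ to the solution set is therefore at least $\|G^\dagger r_0\|$. By (G1),
$$\mathbb E\varrho^{-2}\le(\delta+1)H\le2.4\,\delta .$$
By Markov's inequality and (G2), with probability at least $0.8$ both $\varrho^{-2}\le24\delta$ and $\|A^\dagger\|\le10e\sqrt{1.05n}/\delta$ hold.

Finally, $\hat x\in V$ and $\hat x-A^\dagger(A\hat x-b)$ is a solution. Hence
$$\|A\hat x-b\|\ge\frac{\varrho}{\|A^\dagger\|}\ge\frac1{140}\sqrt{\frac\delta n}.\qquad\square$$

## D Missing proofs

### D.1 Proof of Theorem 1

**The instance.** Take $A$ and $b$ as in Lemma 1, and integers $n,q$ with
$$4nq\le M,\qquad nq\ge N/4. \tag{6}$$
Let $o_1,\dots,o_{2n}$ be the rows of $I_n$ and of the matrix $O$ from (Ka). For each $l$, give $q$ clients the loss $\langle o_l,A\theta-b\rangle$ and $q$ clients its negative. All other clients have zero loss. Coordinates of $\theta$ beyond the first $n+\delta$ are ignored.

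The losses sum to zero, so $\Phi\ge0$, and $\Phi(A^\dagger b)=0$.

Given $\theta$, select the nonnegative member of each of the $2nq$ opposite pairs. Mix the uniform distribution on these clients, with weight $1/4$, and the uniform distribution on all clients, with weight $3/4$. Each resulting weight is at most $1/M+1/(2N)\le1/N$, by (6) and $a\ge2$. The mixture thus lies in $\Lambda$, and (Ka) gives
$$\Phi(\theta)-\Phi^*\ge\frac1{8n}\sum_l|\langle o_l,A\theta-b\rangle|\ge\frac{c_0}{8\sqrt n}\|A\theta-b\|. \tag{7}$$

For $n\ge100$ and $5\le\delta\le n/20$, facts (G1) and (G2) show that, with probability at least $0.91$,
$$\|A\|\le3\sqrt n=:\tilde L_0,\qquad\|A^\dagger b\|\le4/\sqrt\delta=:R_0 .$$
On this event Assumptions 1 and 2 hold with the constants $\tilde L_0$ and $R_0$.

**Reduction to queries.** Condition on the seed and on the dropouts, which are independent of $A$. By induction, each $\Delta_i^k$ is a vector known to the server plus a known multiple of the constant gradient of $f_i$.

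Let $I_k$ be the set of clients with nonzero loss that survive round $k$. That round is simulated by the forward query $\theta^k$ and one adjoint query $z_k$. The vector $z_k$ is determined by the earlier rounds and lies in the span of the $o_l$ held by $I_k$. We may take $\bar t=2K+1$, and $n\ge100K$ ensures $\bar t+5\le n/10$.

Suppose that, with probability at least $0.95$ over the dropouts, the rounds split into at most $P\le K$ phases as in Lemma 1. Put $\delta=\lfloor n/(20P)\rfloor$, so that $\delta\ge\max\{5,\,n/(24P)\}$. By Lemma 1 and (7), with probability at least $0.8-0.09-0.05>1/2$ the instance is admissible and
$$\frac{\Phi(\hat\theta)-\Phi^*}{\tilde L_0R_0}\ge\frac{c_0\sqrt\delta}{1120\,n}\cdot\frac{\sqrt\delta}{12\sqrt n}\ge\frac{c_1}{P\sqrt n}, \tag{8}$$
where $c_1>0$ is absolute. By averaging, some fixed admissible $A$ gives (8) with probability at least $1/2$. Rescaling $\theta$ and $f$ yields any prescribed $\tilde L$ and $R$.

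**First term of $\psi$.** Take $n=100K$ and $q=\lfloor M/(4n)\rfloor$. Then $nq\ge M/8\ge N/4$, so (6) holds. Make every round its own phase, with $E=\mathbb Rz_k$ and $P=K$. The right side of (8) is of order $K^{-3/2}$.

**Second term of $\psi$.** Take $n=\max\{100K,\lceil N/4\rceil\}$ and $q=1$. These satisfy (6) because $K\le M/400$ and $N\le M/2$. By Markov's inequality, $\sum_k|I_k|\le80nK/\omega$ with probability at least $0.95$.

Group consecutive rounds greedily, as long as the sum of $|I_k|$ within a group is at most $n/10$. For such a group, let $E$ be the span of the $o_l$ held by its survivors. A round with $|I_k|>n/10$ forms its own phase, with $E=\mathbb Rz_k$.

Any two consecutive phases have a total count above $n/10$. We may therefore take $P=\min\{K,\,1+1600K/\omega\}$. The right side of (8) is then at least a constant times $\omega/((K+\omega)\sqrt{K+N})$.

In both cases $n+\delta\le110(K+N)\le d$. The larger of the two bounds is at least a constant times $\psi(K)$. $\square$

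### D.2 Proof of Theorem 2

For $C$ large, the condition on $K$ gives $\omega\le K$ and $23\le T\le K$. It also gives $T\asymp K/(\omega\log^2K)$ in Mode I and $T\asymp K/\log K$ in Mode II. Note that $\rho^2\ge\tilde L^2/K$.

**The sketch.** Apply (Dev) to the absolute convex hull of the vectors $\nabla f_i(0)$. For this set the expectation on the right side is at most $\tilde L\sqrt{2\log(2M)}$.

Finite differences change each row of $B$ by at most $LR/2$ in norm, compared with exact directional derivatives. On $\Theta$, each row of $J(\theta)$ is within $2LR$ of the same row of $J(0)$. By Markov's inequality, for a suitable absolute $C_0$ the following holds with probability at least $0.95$:
$$\big|\|B^\top v\|-\|J(\theta)^\top v\|\big|\le\rho\|v\|_1\qquad\text{for all }v\in\mathbb R^M,\ \theta\in\Theta. \tag{9}$$
We condition on a sketch satisfying (9).

By Pinsker's inequality and (9), for all $\theta\in\Theta$,
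$$D(\pi,\pi')\ge\tfrac12\rho^2\|\pi-\pi'\|_1^2+\tfrac12\|B^\top(\pi-\pi')\|^2\ge\tfrac14\|J(\theta)^\top(\pi-\pi')\|^2 .$$
Integrating along a segment gives, for $\theta,\theta'\in\Theta$,
$$\langle\pi-\pi',f(\theta)-f(\theta')\rangle\le4\gamma D(\pi,\pi')+\frac{\|\theta-\theta'\|^2}{4\gamma}. \tag{10}$$
The entropy keeps all iterates $\pi^t$ positive. Since $\pi^0$ minimizes $\varphi\ge0$ on $\Lambda$,
$$D(\pi,\pi^0)\le\varphi(\pi)\le\rho^2\log a+\tfrac12\|B^\top\pi\|^2. \tag{11}$$

**The refresh.** Each round of Refresh multiplies $\mathbb E\|v_i-h_i\|^2$ by at most $1-2/\omega+1/\omega=1-1/\omega$. In both modes $\sum_i\|v_i\|^2\le\tilde L^2$. After $j$ rounds, therefore,
$$\omega\sum_i\mathbb E\|v_i-h_i\|^2\le\omega\tilde L^2/K^3\le\rho^2/T. \tag{12}$$

Progress is measured by the envelope
$$\Psi_\gamma(x)=\min_{\theta\in\Theta}\Big\{\Phi(\theta)+\frac{\|\theta-x\|^2}{2\gamma T}\Big\}.$$

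**Lemma 2.** *Given its starting point, a stage with $\gamma L\ell\le1/5$ satisfies*
$$\mathbb E\,\Psi_{\gamma/2}(\bar\theta)\le\Psi_\gamma(\theta^0)+\gamma\Xi/T .$$

*Proof.* Write $u^t=f(\theta^t)-f(\theta^{t-1})$ and $\mu_t=\|\theta^{t+1}-\theta^t\|^2$. Let $w^t$ be the anchor used at iteration $t$. All sums run over $t=0,\dots,T-1$.

**Weights.** For every $\pi\in\Lambda$, the optimality of $\pi^{t+1}$ gives
$$\begin{aligned}\langle\pi-\pi^{t+1},f(\theta^t)+u^t\rangle\le{}&4\gamma\big[D(\pi,\pi^t)-D(\pi,\pi^{t+1})-D(\pi^{t+1},\pi^t)\big]\\&+\tfrac\tau2\big[\|\pi-w^t\|^2-\|\pi-\pi^{t+1}\|^2-\|\pi^{t+1}-w^t\|^2\big].\end{aligned}$$
Add the identity
$$\langle\pi-\pi^{t+1},u^{t+1}-u^t\rangle=\langle\pi-\pi^{t+1},u^{t+1}\rangle-\langle\pi-\pi^t,u^t\rangle+\langle\pi^{t+1}-\pi^t,u^t\rangle$$
and sum over $t$, using $u^0=0$. Bound each $\langle\pi^{t+1}-\pi^t,u^t\rangle$, and the remaining term $\langle\pi-\pi^T,u^T\rangle$, by (10).

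In Mode II each new anchor is the average of the preceding block. By Jensen's inequality, the terms $\|\pi-w^t\|^2-\|\pi-\pi^{t+1}\|^2$ telescope over blocks to at most $j\|\pi-\pi^0\|^2\le2j/N$. In both modes we obtain
$$\sum_t\langle\pi-\pi^{t+1},f(\theta^{t+1})\rangle\le4\gamma D(\pi,\pi^0)+\gamma\Xi_0+\sum_t\Big[\frac{\mu_t}{4\gamma}-\frac\tau2\|\pi^{t+1}-w^t\|^2\Big]. \tag{13}$$

**Model.** Let $\theta\in\Theta$ attain $\Psi_\gamma(\theta^0)$. The estimator $g^t$ has conditional mean $\bar g^t=J(\theta^t)^\top\pi^{t+1}$. Convexity, smoothness and the projection step give
$$\sum_t\langle\pi^{t+1},f(\theta^{t+1})-f(\theta)\rangle\le\frac{\|\theta-\theta^0\|^2}{2\gamma}+\sum_t\Big[\Big(\frac L2-\frac1{2\gamma}\Big)\mu_t+\langle\bar g^t-g^t,\theta^{t+1}-\theta\rangle\Big]. \tag{14}$$
The point $\theta^{t+1}$ is within $\gamma\|g^t-\bar g^t\|$ of $\mathrm{Proj}_\Theta(\theta^t-\gamma\bar g^t)$, which does not depend on the current compression. So the last inner product has expectation at most $\gamma\,\mathbb E\|g^t-\bar g^t\|^2$.

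**Variance.** By independence of the compressors,
$$\mathbb E\|g^t-\bar g^t\|^2\le\omega\sum_i\mathbb E\|\pi_i^{t+1}\nabla f_i(\theta^t)-h_i\|^2 .$$
In Mode I this is at most $\rho^2/T$, by (12).

In Mode II, let $t_0$ be the start of the current block. Split the vector inside the norm as
$$(\pi_i^{t+1}-w_i^t)\nabla f_i(\theta^t)+w_i^t\big(\nabla f_i(\theta^t)-\nabla f_i(\theta^{t_0})\big)+(v_i-h_i).$$
Since $\omega\|w^t\|^2\le\omega/N\le1$, we get
$$\gamma\,\mathbb E\|g^t-\bar g^t\|^2\le\mathbb E\Big[\frac\tau2\|\pi^{t+1}-w^t\|^2+3\gamma L^2\|\theta^t-\theta^{t_0}\|^2\Big]+\frac{3\gamma\rho^2}T .$$
Within a block, $\sum_t\|\theta^t-\theta^{t_0}\|^2\le j^2\sum_t\mu_t$.

Now add (13) and (14). The anchor terms cancel. The total coefficient of $\mu_t$ is at most
$$3\gamma L^2\ell^2+\frac L2-\frac1{4\gamma}\le0 .$$
The sum of the left sides is at least $T[\langle\pi,f(\bar\theta)\rangle-\Phi(\theta)]$. Apply (11), maximize over $\pi$, and then take expectations:
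$$\mathbb E\max_{\pi\in\Lambda}\Big[\langle\pi,f(\bar\theta)\rangle-\frac{2\gamma}T\|B^\top\pi\|^2\Big]\le\Psi_\gamma(\theta^0)+\frac\gamma T\big(\Xi-4\rho^2\big). \tag{15}$$

**From the sketch to the envelope.** Let $\bar J=J(\bar\theta)$. By (9), $\|B^\top\pi\|^2\le2\|\bar J^\top\pi\|^2+2\rho^2$ on $\Lambda$. The maximum in (15), increased by $4\gamma\rho^2/T$, is therefore at least
$$\begin{aligned}\max_{\pi\in\Lambda}\Big[\langle\pi,f(\bar\theta)\rangle-\frac{4\gamma}T\|\bar J^\top\pi\|^2\Big]&=\min_x\Big[\max_{\pi\in\Lambda}\langle\pi,f(\bar\theta)+\bar Jx\rangle+\frac{T\|x\|^2}{16\gamma}\Big]\\&\ge\min_x\Big[\Phi(\bar\theta+x)+\frac{T\|x\|^2}{32\gamma}\Big].\end{aligned}$$
The equality is the minimax theorem. The inequality uses smoothness and $\gamma L\le T/16$.

For any $x$, put
$$\alpha=\frac{\|x\|}{R+\|x\|},\qquad\theta'=(1-\alpha)(\bar\theta+x)+\alpha\theta^* .$$
Then $\theta'\in\Theta$, $\Phi(\theta')\le\Phi(\bar\theta+x)$ and $\|\theta'-\bar\theta\|\le4\|x\|$. Since $T^2\ge512$, the last minimum is at least $\Psi_{\gamma/2}(\bar\theta)$. Together with (15), this proves the lemma. $\square$

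**Conclusion.** Apply Lemma 2 to the $S$ stages, starting from $\Psi_{\gamma_0}(0)\le\Phi^*+R^2/(2\gamma_0T)$. With $\gamma_S=2^{-S}\gamma_0$, this gives
$$\mathbb E\,\Psi_{\gamma_S}(\hat\theta)\le\Phi^*+\frac{R^2}{2\gamma_0T}+\frac{2\gamma_0\Xi}T .$$
Since $\Phi$ is $\tilde L$-Lipschitz, $\Phi(\hat\theta)\le\Psi_{\gamma_S}(\hat\theta)+\gamma_ST\tilde L^2/2$. The last term is at most $\gamma_0\Xi/T$, because $2^S\ge K^3$ and $\Xi\ge\tilde L^2/K$. By the choice of $\gamma_0$,
$$\mathbb E\,\Phi(\hat\theta)-\Phi^*\le\frac{4R\sqrt\Xi+3\ell LR^2}T .$$

Here $\sqrt\Xi\lesssim\log(2M)\,(\tilde L/\sqrt K+LR)+\sqrt{\Xi_0}$. Up to a factor $\mathcal O(\log^3(2KM))$, the error is at most

- $\omega\tilde LRK^{-3/2}+\omega LR^2/K$ in Mode I, where $N\le K$;
- $\tilde LR\big(K^{-3/2}+\omega/(K\sqrt N)\big)+\omega LR^2/K$ in Mode II, where $N>K$.

Since $\omega\le K$, both are $\mathcal O(\tilde LR\,\psi(K)+\omega LR^2/K)$. Markov's inequality with factor $20$, combined with the probability of (9), gives success probability at least $0.95^2\ge0.9$. $\square$

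### D.3 Proof of Corollary 1

We have
$$\psi(K)\le K^{-3/2}+\min\{\omega K^{-3/2},\ \omega/(K\sqrt N)\},$$
so the upper bound follows from Theorem 2.

For the converse, we may assume $K\le M/400$. Then $d\ge110(K+N)$, and Theorem 1 forces $c\,\psi(K)\le1/\Gamma$. Hence $K\gtrsim\Gamma^{2/3}$ and $(K+\omega)\sqrt{K+N}\gtrsim\omega\Gamma$. The second inequality implies
$$K+\omega\gtrsim\min\{(\omega\Gamma)^{2/3},\ \omega\Gamma/\sqrt N\}.$$
Together these give $K+\omega\gtrsim K_{\rm w}$. $\square$
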